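# Tight Finite-Time Bounds for Average-Reward Offline RL with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

For weakly communicating MDPs with general function approximation, Lee and Ryu showed that an $\epsilon$-optimal average-reward policy can be learned from $\tilde O(\epsilon^{-4})$ IID transitions or from one trajectory of length $\tilde O(\epsilon^{-8})$. We determine the optimal rates. Let $C$ be the coverage coefficient, let $H$ bound the function class $\mathcal F$, and let rewards lie in $[-1,1]$. Up to logarithmic terms, the minimax sample complexity is $CH^2\log|\mathcal F|/\epsilon^2$ for IID data. For a single trajectory it is $CH\min\{H,C\}\log|\mathcal F|/\epsilon^2$, with mixing entering only through a lower-order term. A well-covering trajectory therefore avoids the quadratic dependence on $H$ that is unavoidable for IID data. One estimator attains both rates. We also show that least-squares regression alone achieves $\tilde O(\epsilon^{-3})$ with a stationary policy, by acting greedily on the upper envelope of the fitted Q-iterates.

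## 1 Introduction

Offline reinforcement learning (RL) asks for a good policy given only logged transitions. For large state spaces, guarantees should depend on the capacity of a function class and on the coverage of the data. Under the average-reward criterion, the first such guarantees for weakly communicating MDPs are due to Lee and Ryu [1]. Their Relative Anchored Fitted Q-Iteration needs $\tilde O(\epsilon^{-4})$ IID samples or $\tilde O(\epsilon^{-8})$ samples from one trajectory. We know of no later improvement in this setting.

More is known under discounting. There, Bellman residual minimization has a sample complexity quadratic in the effective horizon [3]. Xi and Xie [2] recently proved that this dependence is necessary for IID data, and that a simulator reduces it to linear. This raises two questions. What are the optimal average-reward rates? And can a linear dependence be obtained from logged data, without a simulator?

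**Contribution.** We answer both questions (Table 1).

1. We introduce *Tolerant Residual Minimization*, which needs $\tilde O(\epsilon^{-2})$ samples in both data models. Our main upper bound, Theorem 2, shows that on a trajectory the leading term is linear in $H$ for fixed $C$.
2. We prove lower bounds that match the leading terms jointly in $C$, $H$, $\epsilon$ and $\log|\mathcal F|$. In particular, the factor $\min\{H,C\}$ is necessary.
3. We introduce *Envelope Fitted Q-Iteration*, which uses only regression, as in [1], and improves both exponents of [1] to 3.

| Result | Method | IID data | Single trajectory |
|---|---|---|---|
| Lee and Ryu [1] | regression | $C^3H^4/\epsilon^4$ | $C^4H^8/\epsilon^8$ |
| Theorem 4 | regression | $CH^3/\epsilon^3$ | $CH^3\tau/\epsilon^3$ |
| Theorems 1 and 2 | min–max | $CH^2/\epsilon^2$ | $CH\min\{H,C\}/\epsilon^2+CH\tau/\epsilon$ |
| Theorem 3 | lower bound | $CH^2/\epsilon^2$ | $CH\min\{H,C\}/\epsilon^2$ |

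*Table 1. Sample complexities for rewards in $[-1,1]$ and $\|Q^\star\|_\infty\asymp H$. Here $\tau$ is a mixing time of the behavior policy. Capacity and logarithmic factors are omitted, as are the mixing factors of [1].*

### 1.1 Preliminaries and notations

**Average-reward MDP.** The MDP $(\mathcal S,\mathcal A,P,r)$ is finite, with $|r|\le R$. We write $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$. Policies are stationary. A policy $\pi$ induces a transition matrix $\mathcal P^\pi$ on $\mathcal X$. Its Cesàro limit $\mathcal P^\pi_*$ satisfies $\mathcal P_*^\pi\mathcal P^\pi=\mathcal P_*^\pi$, and the average reward is $g^\pi=\mathcal P^\pi_*r$. There is a deterministic optimal policy $\pi_\star$ [9], and we write $g^\star=g^{\pi_\star}$.

**Bellman residual.** For $f:\mathcal X\to\mathbb R$, let $V_f(s)=\max_af(s,a)$ and let $\pi_f$ be a deterministic greedy policy. For $c\in\mathbb R$, define
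$$Tf=r+PV_f,\qquad e_{f,c}=Tf-f-c .$$
The operator $T$ is monotone and commutes with adding constants.

**Other notation.** We write $\|f\|_{p,\rho}=(\mathbb E_\rho|f|^p)^{1/p}$, and $\mathbb E_n$ for the average over the dataset. The loss with tolerance $\alpha>0$ is
$$\ell_\alpha(z)=(|z|-\alpha)_+\le z^2/(4\alpha).$$

### 1.2 Conditions of prior works

**Structure of the MDP.** Ozdaglar et al. [5] require uniform mixing of all policies, and Gabbianelli et al. [6] require a linear MDP. Both allow partial coverage. We work throughout under the assumption of [1], which every weakly communicating MDP satisfies [9].

**Assumption 1** (Bellman optimality equation). The function $g^\star$ is constant, and $TQ^\star=Q^\star+g^\star$ for some $Q^\star$.

**Coverage.** Let $\mu$ be the state-action distribution of the data. We need it to cover only long-run distributions.

**Definition 1** (stationary coverage). For $C\ge1$, a distribution $\rho$ on $\mathcal X$ is *$C$-covered* if $\rho^\top\mathcal P_*^\pi\le C\mu^\top$ for every deterministic policy $\pi$.

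Both coverage conditions of [1] imply this one.

- Their *uniform stochastic transition* condition is $\mathcal P^\pi(\cdot\mid x)\le C_\mu\mu$ for all $x,\pi$. It makes every $\rho$ $C_\mu$-covered. Taking point masses then turns each of our bounds into a bound on $\|g^\star-g^{\hat\pi}\|_\infty$.
- Their *uniform future state distribution* condition is $\rho^\top\mathcal P^{\pi_1}\cdots\mathcal P^{\pi_k}\le C_{\mu,\rho}\mu^\top$ for all policy sequences. It makes the given $\rho$ $C_{\mu,\rho}$-covered.

## 2 Tolerant Residual Minimization

The dataset is $D=\{x_i,r_i,s_i'\}_{i=1}^n$, where $x_i=(s_i,a_i)$ and $r_i=r(x_i)$. Let $\mathcal F$ be a class of functions bounded by $H$. For $t>0$, let $\mathcal F_t\subset\mathcal F$ be a smallest $t$-cover in $\|\cdot\|_\infty$, and put $N_t=|\mathcal F_t|$.

> **Algorithm 1: Tolerant Residual Minimization (Tol-RM)**
>
> **Input:** $D$, $\mathcal F$, tolerance $t>0$.
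>
> 1. For each $f\in\mathcal F_t$, form the test functions
> $$\mathcal W_f=\big\{\operatorname{sgn}(v)\,\mathbf 1\{|v|>8t\}\;:\;v=u-f-b,\ u\in\mathcal F_t,\ b\in t\mathbb Z,\ |b|\le4H\big\}.$$
> 2. Find $(\hat f,\hat c)\in\mathcal F_t\times[-R,R]$ minimizing
> $$\hat J(f,c)=\max_{w\in\mathcal W_f}\frac1n\sum_{i=1}^n\Big[w(x_i)\big(r_i+V_f(s_i')-f(x_i)-c\big)-4t\,|w(x_i)|\Big].$$
>
> **Output:** $\hat\pi=\pi_{\hat f}$.

The algorithm does not use $C$, $\mu$ or a mixing time.

### 2.1 The tolerance mechanism

Since $\ell_\alpha(z)=\max_{w\in\{-1,0,1\}}(wz-\alpha|w|)$, the objective $\hat J$ estimates the part of the Bellman residual that exceeds the tolerance. The sampling noise in $\hat J$ can be bounded in two ways.

First, the penalty $4t|w|$ absorbs the variance of a test, which is at most proportional to the size of its support. This gives the rate $CH^2/\epsilon^2$.

Second, the tests are bounded by 1, so their variance is at most the *average* variance of the Bellman targets. Along a trajectory this average is of order $HR$, although a single target may have variance $H^2$. This gives the rate $C^2HR/\epsilon^2$.

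### 2.2 Assumptions on the function space $\mathcal F$

**Assumption 2** (range of function space). The class $\mathcal F$ is a nonempty closed set of functions $\mathcal X\to[-H,H]$, where $H\ge R$.

The setting of [1] corresponds to $H=\max\{R,2\|Q^\star\|_\infty\}$. Closedness ensures that the extrema below are attained. It can always be arranged by taking the closure.

**Definition 2** (approximation errors). The inherent Bellman error and the fixed-point error are
$$\epsilon_B=\max_{f\in\mathcal F}\ \min_{u\in\mathcal F,\,b\in\mathbb R}\|Tf-u-b\|_{2,\mu},\qquad \epsilon_0=\min_{f\in\mathcal F,\,|c|\le R}\|e_{f,c}\|_{2,\mu}.$$

We allow the constant $b$ because a bounded class with $T\mathcal F\subset\mathcal F$ exists only if $g^\star=0$: the sequence $T^kf-kg^\star$ is bounded.

Clearly $\epsilon_0=0$ if $Q^\star\in\mathcal F$. Both errors also vanish under the star-shapedness and Bellman completeness assumptions of [1].

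**Proposition 1.** *Under Assumption 2, suppose that $\gamma f\in\mathcal F$ and $Tf\in\mathcal F+\mathbb R\mathbf 1$ for all $f\in\mathcal F$ and $\gamma\in[0,1]$. Then $\epsilon_B=\epsilon_0=0$.*

## 3 Policy error and the Bellman residual

This section contains the deterministic part of the analysis. The proofs are in Appendix C.

**Proposition 2.** *For all $f$, $c$, $\alpha>0$ and every $C$-covered $\rho$,*
$$\|g^\star-g^{\pi_f}\|_{1,\rho}\le2\alpha+C\,\mathbb E_\mu\,\ell_\alpha(e_{f,c}).$$

To bound the residual of the output, we fix the following objects, none of which depends on the data.

- The pair $(f^\circ,c^\circ)$ attains $\epsilon_0$, and $\bar f\in\mathcal F_t$ satisfies $\|\bar f-f^\circ\|_\infty\le t$.
- For each $f\in\mathcal F$, the pair $(u_f,b_f)$ attains the inner minimum in $\epsilon_B$, and $\zeta_f=Tf-u_f-b_f$. Since $b_f=\mathbb E_\mu(Tf-u_f)$, we have $|b_f|\le3H$ and $|\zeta_f|\le6H$.

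For $f\in\mathcal F_t$, define the noise and its penalized maximum by
$$\xi^f_i=V_f(s_i')-PV_f(x_i),\qquad Z(f)=\max_{w\in\mathcal W_f}\Big(\big|\mathbb E_n[w\,\xi^f]\big|-t\,\mathbb E_n|w|\Big).$$

**Proposition 3.** *Under Assumption 2, put*
$$A=\mathbb E_n\ell_{11t}(e_{\hat f,\hat c}),\qquad A_0=\mathbb E_n\ell_t(e_{f^\circ,c^\circ}),\qquad A_1=\mathbb E_n\ell_t(\zeta_{\hat f}).$$
*Then, for every dataset, $A\le A_0+2A_1+Z(\bar f)+Z(\hat f)$.*

## 4 Sample complexity of Tolerant Residual Minimization

Fix $0<\epsilon\le R$ and $0<\delta<1$. Set
$$t=\frac{\epsilon}{25},\qquad L_\eta=\log\frac{100\,\tau N_\eta^2H}{\eta\,\delta},\qquad L=L_t .$$
Here $\tau=1$ for IID data, and $\tau$ is given by Assumption 5 for a trajectory. The symbols $c_0,\dots,c_3$ denote absolute positive constants. The proofs are in Appendix D.

### 4.1 IID dataset

**Assumption 3** (IID dataset). The transitions are independent, with $x_i\sim\mu$ and $s_i'\sim P(\cdot\mid x_i)$.

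**Lemma 1.** *Under Assumptions 2 and 3, with probability at least $1-\delta/5$, we have $Z(f)\le H^2L/(tn)$ for all $f\in\mathcal F_t$. The same holds with Assumption 4 below in place of Assumption 3.*

**Theorem 1.** *Let Assumptions 1, 2 and 3 hold (Bellman optimality equation, range of function space, IID dataset), and let*
$$n\ge10^4\,\frac{CH^2L}{\epsilon^2}.$$
*With probability at least $1-\delta$, the output of Tol-RM satisfies, for every $C$-covered $\rho$,*
$$\|g^\star-g^{\hat\pi}\|_{1,\rho}\le\epsilon+\frac{75\,C\,(\epsilon_0^2+\epsilon_B^2)}{\epsilon}.\tag{1}$$

The cover is taken at scale $\epsilon/25$, compared with a scale of order $\epsilon^4/(C^2H^3)$ in [1, Theorem 3]. The bound remains $O(\epsilon)$ for approximation errors as large as $\epsilon/\sqrt C$. Lee and Ryu also bound the $L_2(\rho)$ error. Remark 1 in Appendix E gives the rate $\tilde O(\epsilon^{-2})$ in that norm.

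### 4.2 Single-trajectory dataset

**Assumption 4** (single-trajectory dataset). For a behavior policy $\pi_b$, we have $a_i\sim\pi_b(\cdot\mid s_i)$ and $s_i'=s_{i+1}\sim P(\cdot\mid x_i)$.

**Assumption 5** ($\beta$-mixing). The chain $(x_i)$ is stationary with law $\mu$. The integer $\tau\ge1$ satisfies $n\beta_\tau\le\delta/2$, where
$$\beta_m=\sum_x\mu(x)\,\big\|(\mathcal P^{\pi_b})^m(x,\cdot)-\mu\big\|_{\rm TV}.$$

By convexity, $\beta_m$ is at most the lag-$(m-1)$ mixing coefficient of the state process. Under the exponential mixing assumed in [1], one can therefore take $\tau$ polylogarithmic in $n/\delta$.

Let $\sigma_f^2(x)$ be the variance of $V_f(s')$ for $s'\sim P(\cdot\mid x)$. The next lemma is the source of the linear dependence on $H$. It needs neither stationarity nor mixing.

**Lemma 2.** *Let Assumptions 2 and 4 hold, and fix $0<\lambda\le1/(16H)$. With probability at least $1-\delta/5$, for all $f\in\mathcal F_t$ and $|c|\le R$,*
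$$\mathbb E_n\sigma_f^2\le8H\big(2R+\mathbb E_n|e_{f,c}|\big)+\frac{72H^2L}{n},\qquad Z(f)\le8H\lambda\big(2R+\mathbb E_n|e_{f,c}|\big)+\frac{2L}{\lambda n}.$$

**Theorem 2.** *Let Assumptions 1, 2, 4 and 5 hold (Bellman optimality equation, range of function space, single-trajectory dataset, $\beta$-mixing), and let*
$$n\ge c_1L\left(\frac{CH\min\{H,CR\}}{\epsilon^2}+\frac{CH\tau}{\epsilon}\right).$$
*With probability at least $1-\delta$, the output of Tol-RM satisfies (1) for every $C$-covered $\rho$.*

Theorem 4 of [1] measures capacity by the pseudo-dimension $V_{\mathcal F}$. By [21, Theorem 12.2], $\log N_t=O(V_{\mathcal F}\log(|\mathcal X|H/t))$. Theorem 2 thus applies to such classes at the price of a factor logarithmic in $|\mathcal X|$.

### 4.3 Lower bounds

We take $R=1$. Other values follow by rescaling.

**Theorem 3.** *Let $H\ge1$, $C\ge56$, $d\in\mathbb N$ and $0<\epsilon\le1/144$. Consider either*

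*(a) IID data with $n\le c_2\,CH^2d/\epsilon^2$, or*

*(b) a stationary trajectory with $n\le c_2\,CH\min\{H,C\}\,d/\epsilon^2$.*

*There are a class $\mathcal F$ of $2^d$ functions bounded by $H$ and a finite family of instances, with common states, actions and rewards, such that:*

1. *Every instance is ergodic, has $C_\mu\le C$, and satisfies $Tf=Q^\star\in\mathcal F$ for all $f\in\mathcal F$.*
2. *In case (a), all instances have the same $\mu$. In case (b), all have the same behavior policy, and $\beta_m\le e^{-m/(4H)}$.*
3. *For every algorithm, there is an instance on which its output $\hat\pi$, which may be a randomized policy, satisfies $\min_x\,(g^\star-g^{\hat\pi}(x))>\epsilon$ with probability at least $1/4$.*

For a finite class, $L\le2\log|\mathcal F|+\log(2500\tau H/(\epsilon\delta))$. So Theorem 1 and the leading term of Theorem 2 are optimal, up to constants and this additive logarithm. The leading term dominates whenever $\epsilon\tau\le\min\{H,CR\}$.

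The two rates differ because IID data may come from any $\mu$, whereas a trajectory cannot spend most of its time at high-variance pairs.

## 5 Envelope Fitted Q-Iteration

Tol-RM solves a min–max problem that may be expensive. We now give a method that only performs regressions. It has no anchor. Instead, it shifts the iterates by constants and takes their pointwise maximum.

> **Algorithm 2: Envelope Fitted Q-Iteration (Env-F-QI)**
>
> **Input:** $D$, $\mathcal F$, $K\ge1$, any $f_0\in\mathcal F$.
>
> 1. For $k=1,\dots,K$, compute
> $$(f_k,b_k)\in\operatorname*{argmin}_{f\in\mathcal F,\ |b|\le3H}\ \sum_{i=1}^n\big(f(x_i)+b-r_i-V_{f_{k-1}}(s_i')\big)^2 .$$
> 2. Set $\hat g=\frac1K\big(\sum_{k=1}^Kb_k-2H\big)$ and $F=\max_{1\le k\le K}\big(f_k+\sum_{j\le k}(b_j-\hat g)\big)$.
>
> **Output:** $\pi_F$.

Let $\varepsilon_k=f_k+b_k-Tf_{k-1}$ be the regression error.

**Proposition 4.** *Under Assumption 2, for every $C$-covered $\rho$,*
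$$\|g^\star-g^{\pi_F}\|_{2,\rho}\le\frac{4H}{K}+2\sqrt{CK}\,\max_{k}\|\varepsilon_k\|_{2,\mu}.$$

The regression errors are amplified by $\sqrt K$, compared with $K$ in [1, Proposition 1].

**Theorem 4.** *Let Assumptions 1 and 2 hold, together with either Assumption 3 or Assumptions 4 and 5. Let $0<\epsilon\le R$, $K=\lceil8H/\epsilon\rceil$, $\eta=\epsilon^3/(c_3CH^2)$ and*
$$n\ge c_3\,\frac{CH^3\tau L_\eta}{\epsilon^3}.$$
*With probability at least $1-\delta$, the output of Env-F-QI satisfies, for every $C$-covered $\rho$,*
$$\|g^\star-g^{\pi_F}\|_{2,\rho}\le\epsilon+5\sqrt{CK}\,\epsilon_B .$$

This bound does not involve $\epsilon_0$, and $\mathcal F$ need not be star-shaped or closed under normalization. The proofs are in Appendix E.

## 6 Conclusion

We determined the leading-order sample complexity of average-reward offline RL with a Bellman-complete class, for both IID and single-trajectory data.

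Three limitations remain. We do not claim that the term $CH\tau/\epsilon$ is optimal. We do not know whether polynomially many regressions can attain the rate $\epsilon^{-2}$ with a stationary policy. Finally, our coverage condition concerns all policies. Relaxing it will likely require further assumptions, since in finite-horizon problems realizability and completeness do not suffice under partial coverage [20].

## References

[1] J. Lee and E. K. Ryu. Finite-time bounds for average-reward fitted Q-iteration. NeurIPS, 2025. arXiv:2510.17391.

[2] S. Xi and T. Xie. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.

[3] T. Xie and N. Jiang. Q* approximation schemes for batch reinforcement learning: A theoretical comparison. UAI, 2020.

[4] A. Antos, C. Szepesvári and R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 2008.

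[5] A. Ozdaglar, S. Pattathil, J. Zhang and K. Zhang. Offline reinforcement learning via linear-programming with error-bound induced constraints. Preprint, 2024.

[6] G. Gabbianelli, G. Neu, N. Okolo and M. Papini. Offline primal-dual reinforcement learning for linear MDPs. AISTATS, 2024.

[7] M. Zurek, G. Zamir and Y. Chen. Optimal single-policy sample complexity and transient coverage for average-reward offline RL. arXiv:2506.20904, 2025.

[8] M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

[9] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[10] A. Zanette and M. J. Wainwright. Bellman residual orthogonalization for offline reinforcement learning. NeurIPS, 2022.

[11] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

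[12] V. Vapnik. *The Nature of Statistical Learning Theory*. Springer, 1995.

[13] R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.

[14] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. COLT, 2015.

[15] M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

[16] R. Fruit, M. Pirotta and A. Lazaric. Improved analysis of UCRL2 with empirical Bernstein inequality. Preprint, 2020.

[17] D. J. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT, 2022.

[18] B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. NeurIPS, 2012.

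[19] A. Sidford, M. Wang, X. Wu and Y. Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. SODA, 2018.

[20] H. Liu, B. Snyder and C.-Y. Wei. On the complexity of offline reinforcement learning with Q*-approximation and partial coverage. arXiv:2602.12107, 2026.

[21] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[22] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

[23] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 1994.

## Appendix A. Prior works

**Average-reward RL.** With a simulator, the tabular sample complexity is linear in the optimal bias span and in $|\mathcal S||\mathcal A|$; see [8] and its references. Zurek, Zamir and Chen [7] obtain a span-based tabular offline bound under single-policy coverage. Both scale with the number of states.

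**Residual minimization.** Minimizing an estimated squared Bellman residual is studied in [4]. Xie and Jiang [3] showed that it avoids the error amplification of fitted Q-iteration, and Theorem 1 is the average-reward counterpart of their result.

Tol-RM combines several known devices. Test functions for Bellman residuals appear in [3, 10]. Building tests from differences of candidates follows Yatracos [11]. The loss $\ell_\alpha$ is Vapnik's [12], and its use in Proposition 2 is the variational bound for conditional value-at-risk [13]. Absorbing variance by a negative offset is as in [14].

**Total variance.** Bounds on cumulative variance are standard in tabular RL [15], and pathwise versions are used in regret analysis [16]. Xi and Xie [2] use a residual-dependent version under the optimal and learned policies, together with repeated simulator queries. Lemma 2 applies the idea to the behavior trajectory, which removes the need for such queries.

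**Lower bounds.** Hiding a random partition in a large state space follows [17]. Hiding slow and fast states that share a value function is the idea of Xi and Xie [2], who prove the discounted IID lower bound for constant $C$ and $|\mathcal F|=2$. Theorem 3(a) adapts their construction and adds the factor $C\log|\mathcal F|$. Theorem 3(b) must also keep the type of a state hidden from a learner who sees its history. That constraint produces $\min\{H,C\}$.

**Output rules for value iteration.** Under discounting, the last iterate of fitted Q-iteration is provably suboptimal [2], and a known remedy is a non-stationary policy [18]. The envelope keeps the policy stationary. It is related to the monotonicity technique of [19] for tabular problems.

## Appendix B. Preliminaries

In both data models, $s_i'\sim P(\cdot\mid x_i)$ conditionally on $x_i$ and the first $i-1$ transitions. Hence $(\xi_i^f)$ is a martingale difference sequence, with $|\xi_i^f|\le2H$ and conditional variance $\sigma_f^2(x_i)\le H^2$.

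**Fact 1** (Freedman's inequality [22]). *Let $X_1,\dots,X_n$ be martingale differences with $|X_i|\le B$ and conditional variances $v_i$. Fix $0<\lambda\le1/B$ and $L>0$. With probability at least $1-e^{-L}$,*
$$\sum_iX_i\le\lambda\sum_iv_i+L/\lambda .$$

Indeed, $e^z\le1+z+z^2$ for $|z|\le1$, so $\exp(\lambda\sum X_i-\lambda^2\sum v_i)$ has mean at most 1, and Markov's inequality applies.

The next lemma is a standard blocking argument [23].

**Lemma 3.** *Let Assumption 3 hold, or Assumptions 4 and 5. Let $\Phi$ be a finite set of functions $\mathcal X\to[0,B]$, and let $L>0$. With probability at least $1-\delta/2-2\tau|\Phi|e^{-L}$, every $\phi\in\Phi$ satisfies*
$$|\mathbb E_n\phi-\mathbb E_\mu\phi|\le\tfrac12\mathbb E_\mu\phi+2B\tau L/n .$$

*Proof.* Split the indices into residue classes $I_1,\dots,I_\tau$ modulo $\tau$. Suppose first that $(x_i)_{i\in I_j}$ is IID. Since $\operatorname{Var}_\mu\phi\le B\,\mathbb E_\mu\phi$, Fact 1 with $\lambda=1/(2B)$ gives
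$$\Big|\sum_{i\in I_j}(\phi(x_i)-\mathbb E_\mu\phi)\Big|\le\tfrac12|I_j|\,\mathbb E_\mu\phi+2BL$$
for all $\phi\in\Phi$, except with probability $2|\Phi|e^{-L}$.

For a trajectory, replacing the last term of such a subsequence by an independent draw from $\mu$ changes its law by at most $\beta_\tau$ in total variation. By induction, the law of $(x_i)_{i\in I_j}$ is within $|I_j|\beta_\tau$ of the product law. Now sum the inequalities and the failure probabilities over $j$, and use $n\beta_\tau\le\delta/2$. ∎

## Appendix C. Omitted proofs in Sections 2 and 3

Since $\mathcal P_*^\pi\mathcal P^\pi=\mathcal P_*^\pi$, every $f$ and $\pi$ satisfy
$$g^\pi=\mathcal P_*^\pi(r+\mathcal P^\pi f-f)\le\mathcal P^\pi_*(Tf-f),\quad\text{with equality if }\pi=\pi_f.\tag{2}$$

### C.1 Proof of Proposition 1

The hypothesis gives $\epsilon_B=0$. Fix $\gamma\in(0,1)$ and $f_0\in\mathcal F$. Define $f_{k+1}=\gamma u_k\in\mathcal F$, where $u_k\in\mathcal F$ differs from $Tf_k$ by a constant.

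The operator $T$ is nonexpansive for the seminorm $\operatorname{sp}(f)=\max f-\min f$. Hence $\operatorname{sp}(f_{k+1}-f_k)\le\gamma^k\operatorname{sp}(f_1-f_0)\le4H\gamma^k$, and
$$\operatorname{sp}(Tf_k-f_k)\le(1-\gamma)\operatorname{sp}(u_k)+\operatorname{sp}(f_{k+1}-f_k)\le2H(1-\gamma)+4H\gamma^k .$$
Let $k\to\infty$ and then $\gamma\to1$. By compactness, some $f\in\mathcal F$ satisfies $Tf=f+c$ for a constant $c$. By (2), $c=g^{\pi_f}\in[-R,R]$, so $\epsilon_0=0$. ∎

### C.2 Proof of Proposition 2

Write $e=e_{f,c}$. By (2),
$$0\le g^\star-g^{\pi_f}\le\mathcal P_*^{\pi_\star}e-\mathcal P_*^{\pi_f}e\le2\alpha+\mathcal P_*^{\pi_\star}(e-\alpha)_++\mathcal P_*^{\pi_f}(-e-\alpha)_+ .\tag{3}$$
Integrate against $\rho$, apply Definition 1, and use $(e-\alpha)_++(-e-\alpha)_+=\ell_\alpha(e)$. ∎

### C.3 Proof of Proposition 3

Note that $r_i+V_f(s_i')-f(x_i)-c=e_{f,c}(x_i)+\xi_i^f$.

*Upper bound at $(\bar f,c^\circ)$.* We have $|e_{\bar f,c^\circ}-e_{f^\circ,c^\circ}|\le2t$, so
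$$|e_{\bar f,c^\circ}|\le3t+\ell_t(e_{f^\circ,c^\circ}).\tag{4}$$
Thus every $w\in\mathcal W_{\bar f}$ satisfies $w\,e_{\bar f,c^\circ}-4t|w|\le\ell_t(e_{f^\circ,c^\circ})-t|w|$ pointwise. It follows that $\hat J(\bar f,c^\circ)\le A_0+Z(\bar f)$.

*Lower bound at $(\hat f,\hat c)$.* Write $e=e_{\hat f,\hat c}$ and $\zeta=\zeta_{\hat f}$. Choose $u\in\mathcal F_t$ within $t$ of $u_{\hat f}$. Let $b$ be $\hat c-b_{\hat f}$ rounded toward zero to $t\mathbb Z$, so that $|b|\le4H$. The function $v=u-\hat f-b$ satisfies
$$|v-e|\le2t+|\zeta|\le3t+\ell_t(\zeta).$$
Take $w=\operatorname{sgn}(v)\mathbf 1\{|v|>8t\}\in\mathcal W_{\hat f}$. Pointwise,
$$we-5t|w|\ \ge\ |w|\big(|v|-8t\big)-\ell_t(\zeta)\ =\ \ell_{8t}(v)-\ell_t(\zeta)\ \ge\ \ell_{11t}(e)-2\ell_t(\zeta).$$
Also $\mathbb E_n[w\xi^{\hat f}]+t\,\mathbb E_n|w|\ge-Z(\hat f)$. Adding the two bounds gives $\hat J(\hat f,\hat c)\ge A-2A_1-Z(\hat f)$.

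The claim follows from $\hat J(\hat f,\hat c)\le\hat J(\bar f,c^\circ)$. ∎

## Appendix D. Omitted proofs in Section 4

Write $N=N_t$. We use $|\mathcal W_f|\le9NH/t$, $L\ge1$ and $e^{-L}=t\delta/(100\tau N^2H)$.

### D.1 Proof of Lemma 1

Apply Fact 1 to $\pm w(x_i)\xi_i^f$ with $\lambda=t/H^2\le1/(2H)$. The conditional variance is at most $H^2|w(x_i)|$, so
$$|\mathbb E_n[w\xi^f]|\le t\,\mathbb E_n|w|+\frac{H^2L}{tn}.$$
There are at most $18N^2H/t$ choices of $f$, $w$ and the sign. A union bound completes the proof. ∎

### D.2 Proof of Theorem 1

The hypothesis reads $n\ge16CH^2L/t^2$. By Proposition 3 and Lemma 1, with probability at least $1-\delta/5$,
$$A\le\frac{t}{4C}+3A_0+4A_1.\tag{5}$$
Since $t\le H/25$ and $\tau=1$, we also have
$$\varrho:=\frac{H\tau L}{n}\le\frac{t}{384\,C}.\tag{6}$$
We now show, in either data model, that (5) and (6) imply (1) outside an event of probability $3\delta/5$.

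Let $\Phi$ consist of $\ell_t(e_{f^\circ,c^\circ})$ and the functions $\ell_t(\zeta_f)$ and $\ell_{12t}(e_{f,c})$, for $f\in\mathcal F_t$ and $c\in t\mathbb Z\cap[-R,R]$. These functions are bounded by $6H$, and $|\Phi|\le5NH/t$. By Lemma 3, with probability at least $1-3\delta/5$, every $\phi\in\Phi$ satisfies
$$\mathbb E_\mu\phi\le2\,\mathbb E_n\phi+24\varrho,\qquad\mathbb E_n\phi\le\tfrac32\mathbb E_\mu\phi+12\varrho .$$
Using $\ell_t(z)\le z^2/(4t)$, we get
$$A_0\le\frac{3\epsilon_0^2}{8t}+12\varrho,\qquad A_1\le\frac{3\epsilon_B^2}{8t}+12\varrho .$$

Let $c'$ be $\hat c$ rounded toward zero to $t\mathbb Z$. Then $\ell_{12t}(e_{\hat f,c'})\le\ell_{11t}(e_{\hat f,\hat c})$, so
$$\mathbb E_\mu\ell_{12t}(e_{\hat f,c'})\le2A+24\varrho\le\frac t{2C}+\frac{3(\epsilon_0^2+\epsilon_B^2)}{t}+192\varrho\le\frac tC+\frac{3(\epsilon_0^2+\epsilon_B^2)}t .$$
Proposition 2 with $\alpha=12t$ bounds the policy error by $25t+3C(\epsilon_0^2+\epsilon_B^2)/t$, which is (1). ∎

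### D.3 Proof of Lemma 2

Fix $f\in\mathcal F_t$ and put $W=H-V_f$, which takes values in $[0,2H]$. Let $Y_i=P(W^2)(x_i)-W(s_{i+1})^2$. Since $\sigma_f^2=P(W^2)-(PW)^2$, telescoping gives
$$\sum_i\sigma_f^2(x_i)=\sum_iY_i+\big[W(s_{n+1})^2-W(s_1)^2\big]+\sum_i\big[W(s_i)^2-(PW(x_i))^2\big].$$
We bound the three terms in turn.

The $Y_i$ are martingale differences with $|Y_i|\le4H^2$. The map $z\mapsto z^2$ is $4H$-Lipschitz on $[0,2H]$, so their conditional variances are at most $16H^2\sigma_f^2(x_i)$. Fact 1 with parameter $1/(32H^2)$ gives
$$\sum_iY_i\le\tfrac12\sum_i\sigma_f^2(x_i)+32H^2L .$$

The second term is at most $4H^2$.

For the third term, $V_f(s_i)\ge f(x_i)$ implies, for every $|c|\le R$,
$$W(s_i)-PW(x_i)=PV_f(x_i)-V_f(s_i)\le e_{f,c}(x_i)+c-r_i\le|e_{f,c}(x_i)|+2R .$$
Since $0\le W(s_i)+PW(x_i)\le4H$, each summand is at most $4H(|e_{f,c}(x_i)|+2R)$.

Combining these bounds and using $L\ge1$ proves the first claim.

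For the second claim, Fact 1 gives $|\mathbb E_n[w\xi^f]|\le\lambda\,\mathbb E_n\sigma_f^2+L/(\lambda n)$ for each $w\in\mathcal W_f$. Insert the first claim and use $72\lambda H^2\le1/\lambda$.

We applied Fact 1 at most $N+18N^2H/t$ times, so the total failure probability is at most $\delta/5$. ∎

### D.4 Proof of Theorem 2

For $c_1$ large enough, (6) holds. By Section D.2, it suffices to prove (5) with probability at least $1-\delta/5$.

If $H\le CR$, then (5) follows from Proposition 3 and Lemma 1, as before.

If $H>CR$, apply Lemma 2 with $\lambda=t/(768\,CHR)$. We have $\mathbb E_n|e_{\hat f,\hat c}|\le11t+A\le R+A$. By (4), we also have $\mathbb E_n|e_{\bar f,c^\circ}|\le R+A_0$. Since $8H\lambda\le\frac12$, Proposition 3 gives
$$A\le A_0+2A_1+48HR\lambda+\tfrac12(A+A_0)+\frac{4L}{\lambda n}.$$
Rearranging,
$$A\le3A_0+4A_1+\frac t{8C}+\frac{8L}{\lambda n}.$$
This implies (5) once $n\ge64\cdot768\,C^2HRL/t^2$, which holds for $c_1$ large enough. ∎

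### D.5 Proof of Theorem 3

**Construction.** Put
$$q_0=\frac1{4H},\qquad p=\frac7C\le\frac18,\qquad\Delta=\frac{18\epsilon}{H}\le\frac{q_0}2,\qquad M=12(2n+1)^2 .$$
Let $q=\frac14$ in case (a) and $q=\min\{\frac14,\frac{q_0}{8p}\}$ in case (b). In both cases $q_0\le q\le\frac14$.

There are two *outer* states, $+$ and $-$. The *inner* states are the pairs $(j,l)\in[d]\times[2M]$, with *block* $j$ and *label* $l$. The actions are $0,1,2$. The rewards are $r(\pm,a)=\pm1$ at the outer states and $r(s,a)=-\mathbf 1\{a=0\}$ at the inner states.

An instance is specified by a vector $\theta\in\{1,2\}^d$ and a partition of each block into $M$ *slow* and $M$ *fast* states. We call slow or fast the *type* of an inner state. The states form four *groups*: $\{+\}$, $\{-\}$, all slow states, and all fast states. Every transition first selects a group and then a uniform state within it.

- From an outer state, each of the other three groups is selected with probability $q_0$. Otherwise the state is unchanged.
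- From an inner state $s$ in block $j$, let $q(s,a)=q$ if $s$ is fast and $a\ne0$, and $q(s,a)=q_0$ otherwise. Let $\iota=\mathbf 1\{a\notin\{0,\theta_j\}\}$. The next state is $\pm$ with probability $q(s,a)\mp\Delta\iota$. With the remaining probability $1-2q(s,a)$, the group of $s$ is selected again.

At every state, $\pi_b$ plays the actions $0,1,2$ with probabilities $1-2p,\ p,\ p$. Let $\mu(s,a)=\nu(s)\pi_b(a)$. In case (a), $\nu$ spreads mass $\frac14$ uniformly over each group. In case (b), $\nu$ is the stationary distribution of $\pi_b$.

**Step 1: the function class.** Let $\mathcal F=\{Q_\theta:\theta\in\{1,2\}^d\}$, where
$$Q_\theta(\pm,a)=\pm H,\qquad Q_\theta((j,l),a)=-\mathbf 1\{a=0\}-36\epsilon\,\mathbf 1\{a\notin\{0,\theta_j\}\}.$$
All members of $\mathcal F$ have the same state value $V$, equal to $\pm H$ at $\pm$ and to $0$ at the inner states. In an instance with parameter $\theta$, the function $r+PV$ equals $\pm(1+H-4Hq_0)=\pm H$ at $\pm$, and equals $r-2H\Delta\iota$ at the inner states. Hence $Tf=Q_\theta$ for all $f\in\mathcal F$. In particular, $g^\star=0$ and $Q^\star=Q_\theta$.

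**Step 2: mixing and policy error.** Every pair leads to $-$ with probability at least $q_0$, and $-$ leads to every state with positive probability. So every policy induces an irreducible aperiodic chain, and $\beta_m\le(1-q_0)^m\le e^{-m/(4H)}$ in case (b).

Fix a policy $\pi$. Its stationary state distribution is uniform within groups. Let $m_{\rm o},m_{\rm s},m_{\rm f}$ be the masses of the outer, slow and fast states. Balancing the flows into and out of the two inner groups gives
$$q_0m_{\rm o}=2q_0m_{\rm s},\qquad q_0m_{\rm o}\ge2q_0m_{\rm f}.$$
Hence $m_{\rm s}\ge\frac14$.

Let $\operatorname{err}(\pi)$ be the average of $1-\pi(\theta_j\mid(j,l))$ over the slow states $(j,l)$. Under the stationary distribution, $g^\pi=\mathbb E[Q_\theta-PV]=\mathbb E[Q_\theta(s,a)-V(s)]$. Therefore
$$g^\star-g^\pi\ge36\epsilon\,m_{\rm s}\operatorname{err}(\pi)\ge9\epsilon\operatorname{err}(\pi).\tag{7}$$

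**Step 3: coverage.** We claim that each group has $\nu$-mass at least $\frac17$. This is clear in case (a).

In case (b), $\pi_b$ leaves the fast group with probability $2((1-2p)q_0+2pq)\le\frac52q_0$. So $m_{\rm f}\ge\frac45m_{\rm s}\ge\frac15$. Each outer state is left with probability $3q_0$ and is entered from any other state with probability at least $q_0/2$. Its mass $m$ thus satisfies $3m\ge(1-m)/2$, that is, $m\ge\frac17$.

If $s'$ belongs to the group $G$, then $P(s'\mid x)\le1/|G|$ and $\mu(s',a')\ge p/(7|G|)=1/(C|G|)$. Hence $C_\mu\le C$.

Under $\pi_b$, the transition probabilities between groups do not depend on the instance. The group masses therefore do not depend on it either.

**Step 4: information in the unlabeled data.** Delete all labels from the data, so that an inner state is recorded only by its block. Let $\mathbb P_\theta$ be the law of the result. It does not depend on the partition. Let $\theta^j$ be $\theta$ with coordinate $j$ switched. We claim that
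$$\sum_{j=1}^d\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^j})\le\frac{24\,np\Delta^2}{q}.\tag{8}$$

If $s_i$ is inner, let $O_i$ be the conditional odds of slow to fast, given the unlabeled data up to $s_i$. If $s_i$ is outer, put $O_i=0$. In case (a), $O_i\le1$.

In case (b), $O_1\le\frac54$. Whenever $s_{i+1}$ is inner, Bayes' rule gives
$$O_{i+1}=\begin{cases}1&\text{if }s_i\text{ is outer},\\ O_i&\text{if }s_i\text{ is inner and }a_i=0,\\ O_i\,\dfrac{1-2q_0}{1-2q}\le(1+4q)O_i&\text{if }s_i\text{ is inner and }a_i\ne0.\end{cases}$$
An outer state is followed by an inner one with probability $2q_0$. An inner state is followed by an inner one with probability at most $1-2q_0$, whatever the action. The event $a_i\ne0$ has probability $2p$, independently of the past. Using $8pq\le q_0$, we obtain
$$\mathbb EO_{i+1}\le2q_0+(1-2q_0)(1+8pq)\,\mathbb EO_i\le2q_0+(1-q_0)\,\mathbb EO_i .$$
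Thus $\mathbb EO_i\le2$ for all $i$, in both cases. Moreover, $O_i$ is the same function of the unlabeled data for every $\theta$.

The conditional laws of the next observation under $\theta$ and $\theta^j$ differ only when $s_i$ is in block $j$ and $a_i\ne0$. In that event, the probabilities of $(+,-)$ are $(q_i,q_i)$ under one law and $(q_i-\Delta,q_i+\Delta)$ under the other, where
$$q_i=\frac{q+O_iq_0}{1+O_i}\ge\max\Big\{q_0,\frac q{1+O_i}\Big\}.$$
All other probabilities agree. Bounding KL by $\chi^2$, the conditional divergence is at most
$$\frac{2\Delta^2}{q_i-\Delta}\le\frac{4\Delta^2(1+O_i)}{q}.$$
By the chain rule, the left side of (8) is at most $\sum_i2p\cdot4\Delta^2(1+\mathbb EO_i)/q$. This proves (8).

We have $q=\frac14$ in case (a) and $q\ge\min\{H,C\}/(224H)$ in case (b). So for $c_2$ small enough, the hypothesis on $n$ makes the right side of (8) at most $d/8$.

**Step 5: labels do not help.** Draw $\theta$ and the partition uniformly and independently, and run the algorithm. Then draw a uniform block $J$, a uniform slow state $s_\circ$ in that block, and an action $a_\circ\sim\hat\pi(\cdot\mid s_\circ)$. By definition,
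$$\mathbb E\operatorname{err}(\hat\pi)=\Pr(a_\circ\ne\theta_J).$$

The data and $s_\circ$ together involve at most $2n+1$ draws of inner states. Condition on $\theta$, on $J$, and on the groups, blocks and actions of all draws. These variables are independent of the partition. Given the partition as well, the labels are independent, and each is uniform on a set of size $M$. Hence two draws give the same inner state with probability at most $(2n+1)^2/(2M)=1/24$.

Given that no two draws coincide, and averaging over the partition, the law of the labels is invariant under permutations within each block. It is therefore uniform over the labelings that are distinct within blocks.

We may thus replace the labels by such a uniform labeling, at a cost of at most $1/24$ in total variation. This labeling can be generated from the blocks alone. After the replacement, and given $J=j$, the action $a_\circ$ is a randomized function of the unlabeled data.

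The two-point testing bound, Pinsker's inequality, Jensen's inequality and (8) now give
$$\Pr(a_\circ\ne\theta_J)\ge\frac12\Bigg(1-\sqrt{\frac1{2d}\sum_j\mathbb E_\theta\,\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^j})}\Bigg)-\frac1{24}\ge\frac38-\frac1{24}=\frac13 .$$
Since $0\le\operatorname{err}\le1$, it follows that $\Pr(\operatorname{err}(\hat\pi)>\frac19)\ge\frac14$. The same inequality must hold for at least one instance, and (7) completes the proof. ∎

## Appendix E. Omitted proofs in Section 5

### E.1 Proof of Proposition 4

Put $h_k=f_k+\sum_{j\le k}(b_j-\hat g)$ for $0\le k\le K$, and let $E=\max_k|\varepsilon_k|$ pointwise. Then
$$Th_{k-1}=h_k+\hat g-\varepsilon_k .$$
The choice of $\hat g$ gives $h_K=f_K+2H\ge h_0$. Hence $F\ge h_{k-1}$ for every $k=1,\dots,K$. By monotonicity,
$$TF\ge\max_{1\le k\le K}Th_{k-1}\ge F+\hat g-E .$$
The equality case of (2) gives $g^{\pi_F}\ge\hat g-\mathcal P_*^{\pi_F}E$.

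Next, (2) gives $g^\star\le\hat g+\mathcal P_*^{\pi_\star}(h_k-h_{k-1}-\varepsilon_k)$ for each $k$. Averaging over $k$ and using $h_K-h_0\le4H$, we get $g^\star\le\hat g+4H/K+\mathcal P_*^{\pi_\star}E$. Therefore
$$0\le g^\star-g^{\pi_F}\le\frac{4H}K+\mathcal P_*^{\pi_\star}E+\mathcal P_*^{\pi_F}E .$$
For deterministic $\pi$, Jensen's inequality and Definition 1 give
$$\|\mathcal P_*^\pi E\|_{2,\rho}^2\le C\|E\|_{2,\mu}^2\le CK\max_k\|\varepsilon_k\|_{2,\mu}^2 .$$
The claim follows from the triangle inequality. ∎

### E.2 Proof of Theorem 4

Let $\mathcal G=\{u+b:u\in\mathcal F,\ |b|\le3H\}$ and $y_i^f=r_i+V_f(s_i')$. For $v\in\mathcal G$ and $f\in\mathcal F$, define the excess loss
$$\mathcal E(v,f)=\mathbb E_n\big[(v-y^f)^2-(Tf-y^f)^2\big]=\mathbb E_n(v-Tf)^2-2\,\mathbb E_n\big[(v-Tf)\xi^f\big].$$

First take $f\in\mathcal F_\eta$ and $v=u+b$, with $u\in\mathcal F_\eta$ and $b\in\eta\mathbb Z\cap[-3H,3H]$. There are at most $7N_\eta^2H/\eta$ such pairs, and $|v-Tf|\le6H$. Fact 1 with $\lambda=1/(24H^2)$ gives
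$$\big|2\,\mathbb E_n[(v-Tf)\xi^f]\big|\le\tfrac16\mathbb E_n(v-Tf)^2+24H^2L_\eta/n .$$
Apply Lemma 3 to the functions $(v-Tf)^2\le36H^2$. The total failure probability is at most $\delta/2+28\tau N_\eta^2(H/\eta)e^{-L_\eta}\le\delta$.

Both $\mathcal E(v,f)$ and $\|v-Tf\|_{2,\mu}^2$ are $O(H)$-Lipschitz in $(v,f)$ for the sup norm. So, with $\omega=c_0(H\eta+H^2\tau L_\eta/n)$, all $v\in\mathcal G$ and $f\in\mathcal F$ satisfy
$$\tfrac13\|v-Tf\|_{2,\mu}^2-\omega\ \le\ \mathcal E(v,f)\ \le\ 2\|v-Tf\|_{2,\mu}^2+\omega .\tag{9}$$

The function $f_k+b_k$ minimizes $\mathcal E(\cdot,f_{k-1})$ over $\mathcal G$. The class $\mathcal G$ also contains a function within $\epsilon_B$ of $Tf_{k-1}$ in $\|\cdot\|_{2,\mu}$. Hence (9) gives $\|\varepsilon_k\|_{2,\mu}^2\le6\epsilon_B^2+6\omega$. By Proposition 4,
$$\|g^\star-g^{\pi_F}\|_{2,\rho}\le\frac\epsilon2+5\sqrt{CK}\,\epsilon_B+5\sqrt{CK\omega}.$$
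Since $K\le9H/\epsilon$ and $\omega\le2c_0\epsilon^3/(c_3CH)$, the last term is at most $\epsilon/2$ for $c_3$ large enough. ∎

**Remark 1** (squared loss and the $L_2(\rho)$ error). Following [3, 4], one can instead minimize
$$\mathbb E_n(f+c-y^f)^2-\min_{v\in\mathcal G}\mathbb E_n(v-y^f)^2$$
over $f\in\mathcal F$ and $|c|\le R$. By (9), this objective lies between $\frac13\|e_{f,c}\|_{2,\mu}^2-2\epsilon_B^2-2\omega$ and $2\|e_{f,c}\|_{2,\mu}^2+2\omega$. Its minimizer therefore satisfies
$$\|e_{f,c}\|^2_{2,\mu}\le6(\epsilon_0^2+\epsilon_B^2)+12\omega .$$
By (3) and Jensen's inequality, $\|g^\star-g^{\pi_f}\|_{2,\rho}\le2\sqrt C\,\|e_{f,c}\|_{2,\mu}$. When $\epsilon_0=\epsilon_B=0$, taking $\eta\asymp\epsilon^2/(CH)$ gives $L_2(\rho)$ error $\epsilon$ from $O(CH^2\tau L_\eta/\epsilon^2)$ samples. On a trajectory this bound has $H^2\tau$ in its leading term, where Theorem 2 has $H\min\{H,CR\}$.
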